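# On the Complexity of Solving Turn-based Zero-sum Markov Games by Search and Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

AlphaGo Zero learns a game by alternating exploration, search and supervised learning. We determine how efficiently these three components can solve a turn-based zero-sum Markov game when the function class is only assumed to contain the optimal action-value function. The learner is given an exploration policy with polynomial coverage, a simulator with resets, and an exact empirical risk minimizer. With one player, polynomially many calls to these modules suffice. With two players and horizon $H$, the optimal number of calls is $\exp(\widetilde\Theta(H^{1/3}))$, although polynomially many simulated transitions still determine the solution. The lower bound holds for every way of combining the modules and every choice of training targets and losses. The upper bound is attained by a new algorithm that learns upper and lower envelopes of the value function.

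## 1 Introduction

AlphaGo Zero (Silver et al., 2017) repeatedly generates positions, labels them by tree search, and fits a network to the labels. Its success suggests a general principle: if a model class can represent optimal play and can be fitted to data, then search and exploration should do the rest.

Shah, Somani, Xie and Xu (2020) formalized this scheme as Explore-Improve-Supervise (EIS). They proved convergence when the supervised learner generalizes *uniformly over all states*. Their nearest neighbor instance achieves this at a cost exponential in the dimension. A general model class offers only average-case generalization, and its errors can be amplified each time they are fed back into the search. This paper asks whether some way of combining the three modules avoids the amplification.

**Our Contributions.** We answer this question for games with horizon $H$ and $A$ actions. We assume an exploration policy with coverage constant $C$, and a finite class $\mathcal F$ that contains $Q^*$.

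- *A lower bound for all EIS algorithms* (Theorem 3). There are two-player games with $A=2$ and $C,\log|\mathcal F|=O(H^4)$ on which every EIS algorithm needs $\exp(\Omega((H/\log H)^{1/3}))$ calls.
- *A matching algorithm* (Theorem 1). An $\varepsilon$-equilibrium can be found with $(ACH)^{O(H^{1/3})}\varepsilon^{-O(1)}\log|\mathcal F|$ calls.
- *The source of the difficulty* (Proposition 2). With one player the cost is polynomial. With two players, polynomially many simulated transitions suffice if $\mathcal F$ may be enumerated. The obstacle is therefore computational, and it is created by the second player.

**Related Work.** Analyses of fitted value iteration for MDPs (Munos and Szepesvári, 2008) and games (Perolat et al., 2015) need the class to approximate the Bellman backup of every iterate. Closure conditions also underlie results on exploration in games (Jin et al., 2022). Winnicki et al. (2021) show that deep lookahead can stabilize linear approximation.

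The statistical question of whether realizability alone suffices is studied by Xie and Jiang (2021), Foster et al. (2022), Jia et al. (2024) and Li (2026). Closest to our setting is the work of Mhammedi, Foster and Rakhlin (2024). For MDPs with resets, they prove that $Q^*\in\mathcal F$ and coverability (Xie et al., 2023) give polynomial sample complexity, by an inefficient algorithm. Their efficient algorithm is presented as a counterpart of AlphaZero. It needs pushforward coverability, together with either an action gap or realizability for all policies.

On the computational side, Kane et al. (2022) prove hardness for linear value functions without coverage. Golowich et al. (2024) and Rohatgi and Foster (2025) separate exploration from regression. Hazan and Koren (2016) prove oracle lower bounds for online learning and large matrix games.

**Comparison with Prior Work.** In these separations for reinforcement learning, the learner has to discover how to explore. In our hard games, uniformly random play covers every policy from every state. Resets are allowed, and the learning oracle is exact on arbitrary data. To our knowledge, no separation between one and two players was known under these conditions.

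For the upper bound, standard error propagation gives cost $\exp(\widetilde O(H))$. Combining it with deep lookahead gives $\exp(\widetilde O(\sqrt H))$. We improve the exponent to $1/3$ and show that this is optimal.

Several ingredients are borrowed. Our search routine is multilevel Monte Carlo (Giles, 2008; Beck et al., 2023). The one-sided fitting step is related to reliable learning (Kalai et al., 2012). Proposition 2 adapts the smoothed approximate linear program of Desai et al. (2012). The lower bound draws on the masking idea of private circuits (Ishai et al., 2003).

**Organization.** Section 2 introduces the games. Sections 3 and 4 define EIS algorithms and their modules. Section 5 states the main results, and Section 6 describes the optimal algorithm. The proofs are in the appendices.

## 2 Two-Player Markov Games and Nash Equilibrium

### 2.1 Turn-based zero-sum games

A game has finite, arbitrarily large layers of states $\mathcal S_1,\dots,\mathcal S_{H+1}$, an initial state $s_1$, and $A$ actions. We take $A,H\ge2$. Each state belongs to the maximizer $\mathsf{P1}$ or to the minimizer $\mathsf{P2}$. An action at $s\in\mathcal S_h$ produces a random reward $r\in[-1,1]$ and a random state $s'\in\mathcal S_{h+1}$. The game has *one player* if every state belongs to $\mathsf{P1}$.

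Write $\operatorname{opt}_a$ for $\max_a$ at states of $\mathsf{P1}$ and for $\min_a$ at states of $\mathsf{P2}$. Define
$$(\mathcal Tg)(s)=\operatorname{opt}_a\mathbb E[r+g(s')\mid s,a].$$
Value functions vanish on $\mathcal S_{H+1}$. The optimal ones satisfy $V^*=\mathcal TV^*$ and $Q^*(s,a)=\mathbb E[r+V^*(s')\mid s,a]$.

### 2.2 Nash equilibrium

Let $J(\pi_1,\pi_2)$ be the expected total reward. A pair $(\pi_1,\pi_2)$ is an *$\varepsilon$-equilibrium* if
$$\max_{\pi_1'}J(\pi_1',\pi_2)-\min_{\pi_2'}J(\pi_1,\pi_2')\le\varepsilon .$$
An algorithm *$\varepsilon$-solves* the game if it returns such a pair and a number within $\varepsilon$ of $V^*(s_1)$.

## 3 EIS Algorithms

An *instance* consists of a game, an exploration policy $\pi_e$, and a finite class $\mathcal F$ of functions $f(s,a)\in[-1,1]$ with $Q^*\in\mathcal F$. Other ranges reduce to this one by rescaling. We put $V_f(s)=\operatorname{opt}_af(s,a)$ and $\mathcal V=\{V_f:f\in\mathcal F\}$.

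An *EIS algorithm* is any randomized procedure that accesses the instance only through the three modules of Section 4. It is given $s_1$, $H$, $A$, $C$ and $|\mathcal F|$. It sees the label, layer and owner of each state it meets.

No order of calls is prescribed. The definition includes any tree search and any rule for forming training targets. It also includes ensembles of fitted models and retraining during play.

## 4 Properties of the Modules

**Property 1 (Exploration).** The module samples actions from a Markov policy $\pi_e$. For every state $s$, every pair of policies $\pi$ and every later layer $h$,
$$\mathbb P^{\pi}(s_h=\cdot\mid s)\le C\,\mathbb P^{\pi_e}(s_h=\cdot\mid s).$$

For example, this holds with $C=\kappa^2$ when all transition densities lie in $[1/\kappa,\kappa]$. It also holds for uniform play, with $C=A^L$, when the effect of a move is forgotten after $L$ steps. In that case chance events may still be remembered forever. Property 1 implies the usual concentrability and coverability conditions, so our lower bound applies under those conditions too.

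**Property 2 (Improvement).** Given any state seen so far and any action, the module returns an independent sample of $(r,s')$. Search procedures are built from these calls.

**Property 3 (Supervised learning).** Given seen states $x_1,\dots,x_n$ and arbitrary losses $\ell_i:[-1,1]^A\to\mathbb R$, the module returns the name of an exact minimizer of
$$\sum_{i}\ell_i\big(f(x_i,\cdot)\big)\quad\text{over }f\in\mathcal F .$$
It also evaluates any named $f$ at any seen state.

Property 3 covers value regression, cross-entropy for the induced policy, sums of the two, and nonconvex losses. What makes it *supervised* is that each term compares the prediction at one position with data fixed before the call.

## 5 Main Results: Guarantees and Complexity

### 5.1 Guarantees

**Theorem 1.** There is an EIS algorithm that $\varepsilon$-solves every instance with probability at least $1-\delta$. Its total number of module calls and training examples is
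$$(ACH)^{O(H^{1/3})}\;\varepsilon^{-O(1)}\log(|\mathcal F|/\delta).$$

### 5.2 Sample complexity and the one-player case

**Proposition 2.** There is a polynomial $n$ in $A,C,H,1/\varepsilon$ and $\log(|\mathcal F|/\delta)$ for which the following hold with probability at least $1-\delta$.

1. Every instance can be $\varepsilon$-solved with $n$ simulator calls, if evaluations of members of $\mathcal F$ are not counted.
2. Every one-player instance can be $\varepsilon$-solved by an EIS algorithm with $n$ module calls and training examples in total.

### 5.3 A generic lower bound

**Theorem 3.** There is a constant $c_0>0$ such that the following holds for all large $H$. There is a family of two-player instances with $A=2$, uniform $\pi_e$, $C=O(H^4)$ and $\log|\mathcal F|=O(H^4)$. Any EIS algorithm that estimates $V^*(s_1)$ within $1/8$, with probability at least $2/3$ on every member of the family, makes in the worst case at least
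$$\exp\big(c_0(H/\log H)^{1/3}\big)$$
calls. The same bound holds for finding the distribution of the first move in a $1/8$-equilibrium.

Here a minimization counts as one call, whatever the size of its training set. Suppose that $\varepsilon\le 1/8$ is fixed and that $A$, $C$ and $\log|\mathcal F|$ are polynomially bounded in $H$. Theorems 1 and 3 then determine the worst-case complexity as $\exp(\widetilde\Theta(H^{1/3}))$.

The hard game pays out its hidden value in small installments. Each installment is the value of a parity computation of depth $m$, so determining it takes $2^m$ simulations. Supervised learning could normally memorize such a computation one layer at a time. To prevent this, we mask the intermediate values. On each type of position, $Q^*$ then has exactly the law of many useless functions in $\mathcal F$.

The masks occasionally increase the unpaid value. Halving that value with failure probability $2^{-\Omega(m)}$ takes $\Theta(m)$ installments. After $m$ halvings, the remainder is too small to observe. The horizon is therefore about $m^3$.

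## 6 Implementation: An Optimal Instance of EIS

Let $\mu_h$ be the law of $s_h$ under $\pi_e$. For $g$ on $\mathcal S_h$, write $\|g\|=\mathbb E_{\mu_h}|g|$. Let $T$ be $\mathcal T$ followed by clipping to $[-1,1]$. An *$\eta$-evaluator* of $g$ is a randomized procedure with outputs in $[-1,1]$ and root mean square error at most $\eta$ at every state.

**Improvement: multilevel search.** Nested sampling would cost $\eta^{-\Omega(k)}$ at depth $k$. Multilevel sampling keeps the exponent of $\eta$ bounded.

**Lemma 4.** Let $j\le k$, $\eta\in(0,1)$ and $\Theta=2(28Ak)^{2k}\eta^{-2}$. From a $\Theta^{-1}$-evaluator of $g$ one can build an $\eta$-evaluator of $T^jg$. It makes at most $\Theta^3$ calls to the simulator and the given evaluator.

**Supervised learning: envelopes.** For functions $l\le u$, define the *violation*
$$\operatorname{viol}(l,u)=\|(V^*-u)_++(l-V^*)_+\|.$$
The next lemma replaces an interval that is expensive to evaluate by a cheap one. The interval barely widens, and the violation grows instead.

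**Lemma 5.** Suppose we have $\eta$-evaluators of $y^-\le y^+$ on $\mathcal S_h$. Put $\nu=\operatorname{viol}(y^-,y^+)$ and $\omega=\|y^+-y^-\|$, and let $K\ge2$. From $O(\eta^{-3}\log(|\mathcal F|/\delta))$ labeled states and $O(1/\eta)$ minimizations, one obtains functions $l\le c\le u$. Here $c\in\mathcal V$, while $l$ is a minimum and $u$ a maximum of at most $1+2/\eta$ members of $\mathcal V$. With probability at least $1-\delta$,
$$\operatorname{viol}(l,u)\le2K\nu+6K\eta,\qquad
\|(u-y^+)_++(y^--l)_+\|\le\frac{2\omega}K+2\nu+12\eta .$$

**Exploration: repairing the envelope.** Rollouts remove the violation, at the price of a wider interval. Fix checkpoints $H+1=h_0>h_1>\cdots$, and write $T_j=T^{h_{j-1}-h_j}$.

**Lemma 6.** Let $c_i:\mathcal S_{h_i}\to[-1,1]$, with $c_0=0$. For $s\in\mathcal S_{h_j}$ define
$$b_j(s)=C\sum_{i=1}^j\mathbb E^{\pi_e}\big[\,|c_i-T_ic_{i-1}|(s_{h_i})\;\big|\;s\big].$$
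Then $|c_j-V^*|\le b_j$ at every state, and $\|b_j\|\le2C^2H\max_{i\le j}\|c_i-V^*\|$.

**The algorithm.** Let $k=\lceil H^{1/3}\rceil$, $h_j=\max\{H+1-jk,\,1\}$ and $K=2Ck$. Start from $l_0=c_0=u_0=0$. For $j=1,2,\dots$, until $h_j=1$, perform these steps.

1. Use Lemma 4 to evaluate $y^-=T_jl_{j-1}$ and $y^+=T_ju_{j-1}$.
2. Use Lemma 5 to obtain $l_j\le c_j\le u_j$.
3. If $k$ divides $j$, replace $l_j,u_j$ by $c_j-b_j,\ c_j+b_j$, clipped to $[-1,1]$.

Finally, fit one member of $\mathcal F$ per layer to the resulting action values, and play greedily.

The cost has three exponential factors. They come from the search depth, the number of fits between repairs, and the number of repairs. The product of these three numbers must be at least $H$, and the algorithm takes each to be about $H^{1/3}$.

## 7 Conclusion

Under realizability and coverage, one-player problems reduce to supervised learning with polynomial overhead. For two-player games the optimal overhead is $\exp(\widetilde\Theta(H^{1/3}))$. A polynomial guarantee for methods such as AlphaGo Zero must therefore use something further. It could use more structure in the game or the class, or a training loss that couples predictions at successive positions.

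Our lower bound treats $\mathcal F$ as a black box, and it uses chance moves. It does not settle the complexity for a specific class such as linear functions. It also remains open whether the exponent $1/3$ is attainable when coverage holds only on average over starting states.

# Appendices

## A Preliminary Facts

For $\psi\ge0$, let $(\mathcal M\psi)(s)=\max_a\mathbb E[\psi(s')\mid s,a]$. The operator $\mathcal M$ is monotone and subadditive. The operator $T$ is monotone, satisfies $TV^*=V^*$, and obeys
$$(Tg-Tg')_+\le(\mathcal Tg-\mathcal Tg')_+\le\mathcal M(g-g')_+ .\tag{1}$$
For $s\in\mathcal S_h$, the number $\mathcal M^j\psi(s)$ is the expectation of $\psi(s_{h+j})$ under some pair of policies. Property 1 therefore gives
$$\mathcal M^j\psi(s)\le C\,\mathbb E^{\pi_e}[\psi(s_{h+j})\mid s],\qquad\|\mathcal M^j\psi\|\le C\|\psi\|.\tag{2}$$

**Lemma 7.** Suppose that for each layer $h\le H$ we have a function $g$, on some layer $h+1+j$, with values in $[-1,1]$ and $\|g-V^*\|\le E$. Then the game can be $4CH(2CE+4\eta)$-solved with probability at least $1-\delta$. This takes $H$ minimizations and $\operatorname{poly}(A,H,1/\eta)\log(|\mathcal F|/\delta)$ calls to the modules and to $\frac{\eta}{2A}$-evaluators of the functions $T^jg$.

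*Proof.* Let $y(s,a)=\mathbb E[r+T^jg(s')\mid s,a]$. By (1) and (2), $\|\max_a|y-Q^*|\|\le CE$. Averaging simulated transitions gives labels $Y(s,a)$ with $\mathbb E\max_a|Y-y|\le\eta$.

Minimize the loss $\max_a|f(s,a)-Y(s,a)|$ on $O(\eta^{-2}\log(H|\mathcal F|/\delta))$ samples from $\mu_h$. By Hoeffding's inequality, the minimizer $f_h$ has expected loss at most $CE+3\eta$. Hence $e_h=\max_a|f_h-Q^*|$ satisfies $\|e_h\|\le2CE+4\eta$. In particular, $V_{f_1}(s_1)$ estimates the value to this accuracy.

For every pair $\pi$,
$$J(\pi)-V^*(s_1)=\mathbb E^\pi\sum_h\big(Q^*(s_h,a_h)-V^*(s_h)\big).$$
A move that is greedy for $f_h$ costs its player at most $2e_h(s_h)$ in this sum. The terms for the opponent's moves can only favor that player. By Property 1, each player loses at most $2CH\max_h\|e_h\|$ against any opponent. ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 4

Let $L=\lfloor\log_2\Theta\rfloor$, $\alpha=7L\sqrt A$ and $\kappa=6AL$. For $0\le i\le L$ we construct evaluators $G_{d,i}$ of $T^dg$ with error at most $\alpha^d2^{-i}$ and cost at most $\kappa^d4^i$. For $d=0$ we use the given evaluator.

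To construct $G_{d+1,i}(s)$, fix an action. With a fresh transition $(r,s')$ in each case, define
$$D_0=r+G_{d,0}(s'),\qquad D_t=G_{d,t}(s')-G_{d,t-1}(s')\quad(1\le t\le i).$$
Average $4^{i-t}$ independent copies of $D_t$, and add these averages over $t$.

The means telescope, so the bias is at most $\alpha^d2^{-i}$. Since $(\mathbb ED_t^2)^{1/2}\le3\alpha^d2^{-t}$, each average has standard deviation at most $3\alpha^d2^{-i}$. The error for this action is thus at most $(3L+4)\alpha^d2^{-i}\le 7L\alpha^d2^{-i}$. Taking $\operatorname{opt}_a$ and clipping multiplies this bound by at most $\sqrt A$. The cost is at most
$$A\sum_{t\le i}4^{i-t}(1+2\kappa^d4^t)\le\kappa^{d+1}4^i.$$

Finally, $L^k\le(4k)^ke^{L/4}\le(4k)^k2^{L/2}$, and $2^{L/2}\ge(28Ak)^k/\eta$. So $G_{j,L}$ has error at most $(28Ak)^k2^{-L/2}\le\eta$. Its cost is at most $(24Ak)^k2^{L/2}4^L\le\Theta^3$. ∎

### B.2 Proof of Lemma 5

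Draw independent states from $\mu_h$, with labels $Y^-,Y^+$ from the evaluators. Let $\widehat{\mathbb E}$ denote the sample mean. Choose $c\in\mathcal V$ to minimize
$$\widehat{\mathbb E}\big[(c-Y^+)_++(Y^--c)_+\big].$$
Let $\hat\nu$ be this loss at $V^*$, and let $\hat\omega=\widehat{\mathbb E}|Y^+-Y^-|$.

Start from $u=c$. Use Property 3 to find the $g\in\mathcal V$ that maximizes
$$\widehat{\mathbb E}(\min\{g,Y^+\}-u)_+-K\,\widehat{\mathbb E}(g-Y^+)_+ .\tag{3}$$
If the maximum exceeds $\eta$, replace $u$ by $\max\{u,g\}$ and repeat. Construct $l$ symmetrically.

Each update lowers $\widehat{\mathbb E}(Y^+-u)_+$ by exactly the first term of (3). This potential starts at most at $\min\{2,\hat\omega+\hat\nu\}$. Hence there are at most $2/\eta$ updates. Summing the second term of (3) over the updates gives
$$\widehat{\mathbb E}(u-Y^+)_+\le\widehat{\mathbb E}(c-Y^+)_++(\hat\omega+\hat\nu)/K.$$
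At termination, (3) is at most $\eta$ for $g=V^*$. Therefore
$$\widehat{\mathbb E}(V^*-u)_+\le\eta+(K+1)\widehat{\mathbb E}(V^*-Y^+)_+.$$
Adding the symmetric bounds for $l$, we obtain
$$\widehat{\mathbb E}[(u-Y^+)_++(Y^--l)_+]\le2\hat\nu+\frac{2\hat\omega}K,\qquad
\widehat{\mathbb E}[(V^*-u)_++(l-V^*)_+]\le2\eta+(K+1)\hat\nu .$$

There are $|\mathcal F|^{O(1/\eta)}$ possible pairs $(l,u)$. By Hoeffding's inequality, with probability at least $1-\delta$, these two sample means are within $\eta$ of their expectations for every pair. The same holds for $\hat\nu$ and $\hat\omega$. Replacing $Y^\pm$ by $y^\pm$ changes each expectation by at most $2\eta$. In particular, $\hat\nu\le\nu+3\eta$ and $\hat\omega\le\omega+3\eta$. Substitution gives both claims. ∎

### B.3 Proof of Lemma 6

Put $d_i=|c_i-T_ic_{i-1}|$. By (1),
$$|c_i-V^*|\le d_i+\mathcal M^{h_{i-1}-h_i}|c_{i-1}-V^*|.$$
Unrolling gives $|c_j-V^*|\le\sum_{i\le j}\mathcal M^{h_i-h_j}d_i$, which is at most $b_j$ by (2). The norm bound follows from $\|d_i\|\le\|c_i-V^*\|+C\|c_{i-1}-V^*\|$. ∎

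### B.4 Completing the proof

Call the fits between consecutive repairs an *epoch*. There are at most $k$ epochs, each with at most $k$ fits. Apply Lemma 5 with failure probability $\delta/(2H)$, and assume that every application succeeds. Within one epoch, number the checkpoints $i=0,1,\dots$.

**Step 1. Violation.** Let $n_i=\operatorname{viol}(l_i,u_i)$. By Lemma 6, or by the initialization, $n_0=0$. By (1) and (2), the labels for fit $i$ have violation at most $Cn_{i-1}$. Hence $n_i\le2KCn_{i-1}+6K\eta$, and
$$n_i\le(8KC)^i\eta\le\bar n:=(8KC)^k\eta .$$

**Step 2. Width.** Let $x_0=u_0-l_0$. For $i\ge1$, let $x_i=(u_i-y^+)_++(y^--l_i)_+$, with the labels of fit $i$. Put $X_i=\sum_{t\le i}\|x_t\|$. By (1),
$$u_i-l_i\le(y^+-y^-)+x_i\le\mathcal M^{h_{i-1}-h_i}(u_{i-1}-l_{i-1})+x_i .$$
We unroll this inequality before applying (2), so the factor $C$ is paid only once. This gives $\|y^+-y^-\|\le CX_{i-1}$ and $\|u_i-l_i\|\le CX_i$. By Lemma 5 and $K=2Ck$,
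$$X_i\le(1+1/k)X_{i-1}+2Cn_{i-1}+12\eta\le(1+1/k)X_{i-1}+\bar n .$$
Thus $X_i\le3(X_0+k\bar n)$, and
$$\|c_i-V^*\|\le\|u_i-l_i\|+n_i\le3CX_0+4Ck\bar n .$$

**Step 3. All epochs.** Let $E_q$ be the largest error $\|c_j-V^*\|$ in the first $q$ epochs, with $E_0=0$. In epoch $q$, Lemma 6 gives $X_0\le4C^2HE_{q-1}$. Therefore
$$E_q\le12C^3HE_{q-1}+4Ck\bar n,$$
and all errors are at most $(CH)^{O(k)}\eta$. With $\eta=\varepsilon(CH)^{-O(k)}$, Lemma 7 $\varepsilon$-solves the game.

**Step 4. Cost.** A fitted envelope is evaluated exactly with $O(1/\eta)$ calls. A repaired envelope is evaluated to accuracy $\eta'$ by averaging $O((CH/\eta')^2)$ rollouts. Each rollout estimates $T_ic_{i-1}$ at the checkpoints by Lemma 4, to accuracy $\eta'/(2CH)$.

These inner searches end at members of $\mathcal V$, which are evaluated exactly. So searches are nested at most twice, and each label costs $((Ak)^kCH/\eta)^{O(1)}$ calls. Multiplying by the sample sizes in Lemmas 5 and 7 proves the theorem. ∎

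## C Proof of Proposition 2

Let $\lambda=2CH$, and define
$$\Phi(g)=\sum_{h\le H}\mathbb E_{\mu_h}\big[g+\lambda(\mathcal Tg-g)_+\big].$$
By (1), $(V^*-g)_+\le(\mathcal Tg-g)_++\mathcal M(V^*-g)_+$. Unrolling and applying (2) gives
$$\sum_h\mathbb E_{\mu_h}(V^*-g)_+\le CH\sum_h\mathbb E_{\mu_h}(\mathcal Tg-g)_+.$$
Since $|z|=z+2(-z)_+$, it follows that
$$\sum_h\mathbb E_{\mu_h}|g-V^*|\le\Phi(g)-\Phi(V^*).\tag{4}$$

Draw $n_0$ states from each $\mu_h$, and $n_0$ transitions for each of these states and each action. Replacing expectations by averages defines $\widehat\Phi$. For a fixed $g$ with values in $[-1,1]$, its bias is at most $2\lambda H\sqrt{A/n_0}$. Let $\mathcal G$ be a fixed finite family of such functions. By Hoeffding's inequality, a sample size
$$n_0=O\big((\lambda H/\eta)^2(A+\log(H|\mathcal G|/\delta))\big)$$
ensures $|\widehat\Phi-\Phi|\le\eta$ on $\mathcal G$, with probability at least $1-\delta/2$.

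**Part 1.** Take $\mathcal G=\mathcal V$ and minimize $\widehat\Phi$ by enumeration. The right side of (4) is then at most $2\eta$.

**Part 2.** With one player, each penalty term in $\widehat\Phi$ has the form $(\max_az_a)_+$, with $z_a$ affine in $g$. Replace it by $\theta\log(1+\sum_ae^{z_a/\theta})$, where $\theta=\eta/(\lambda H\log(A+1))$. The resulting function $\widetilde\Phi$ is convex, and $0\le\widetilde\Phi-\widehat\Phi\le\eta$. Along any segment in $\operatorname{conv}\mathcal V$, parametrized by $[0,1]$, its second derivative is at most $\Gamma=16\lambda H/\theta$.

For such a function, $t$ Frank–Wolfe steps with step sizes $2/(i+2)$ give error at most $2\Gamma/(t+2)$ (Jaggi, 2013, Theorem 1). Each step minimizes a linear function of the sampled values over $\mathcal V$, which is one call under Property 3. Take $t=\lceil2\Gamma/\eta\rceil$.

The output $g$ lies in a family of at most $|\mathcal F|^{t+1}$ convex combinations, and this family does not depend on the sample. Let $\mathcal G$ be this family. It contains $V^*$, so $\Phi(g)\le\Phi(V^*)+4\eta$.

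In both parts, take $\eta=\varepsilon/(48C^2H)$ and apply Lemma 7 with $j=0$. ∎

## D Proof of Theorem 3

Fix an integer $m\ge8$. Let $M=2^\ell$ be the least power of two with $M\ge2^{16}m^2$, and put
$$\beta=\frac{2^{-8}}{m+1},\qquad w=\frac{2M-1}{M^2}.$$
We use the convention $\operatorname{sgn}0=1$.

### Step 1. The core game

The initial state contains a sign $\zeta\in\{\pm1\}$. In the opening move, $\mathsf{P1}$ either declines, which ends the game, or enters. A finished game passes through reward-free idle states until layer $H+1$.

After entering, play consists of $m$ *phases*. A phase has $2m$ *blocks*. A block has $m$ *inner gates* followed by one *closing gate*. In phase $b=0,\dots,m-1$, the unit of value is $\Delta=2^{-b}/(4m)$.

A gate takes $2\ell+2$ binary moves. First $\mathsf{P1}$ spells a row of an $M\times M$ table, and then $\mathsf{P2}$ spells a column. Next $\mathsf{P1}$ picks $i\in\{\pm1\}$, and finally $\mathsf{P2}$ picks $j\in\{0,1\}$. The total length is $O(m^3\log m)$. We take the largest $m$ for which it is at most $H$, so $m=\Theta((H/\log H)^{1/3})$.

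**Input of a gate.** A gate receives $(R,\phi,v,p)$. These are an integer range $4\le R\le3m$, a flag $\phi\in\{0,1\}$, an integer $v$, and a sign $p$. The first gate receives $(2m,0,2m\zeta,\zeta)$. We maintain the invariant
$$\begin{aligned}
&\text{inner gate:}&&|v|\le R,&&\text{and }|v-p|\le R-1\text{ if }\phi=0;\\
&\text{closing gate:}&&|v|\le R+1,&&\text{and }|v|\le R-1\text{ if }\phi=0.
\end{aligned}\tag{5}$$

**The table.** Let $\rho=R$ at an inner gate and $\rho=R+1$ at a closing gate. On $\Omega=\{-\rho,\dots,\rho\}\times\{\pm1\}$ define
$$\Lambda=(1-\tfrac\beta2)\operatorname{Unif}(\{0\}\times\{\pm1\})+\tfrac\beta2\operatorname{Unif}(\Omega).$$
Let $\mathcal K\subset\Omega$ contain all pairs $(c,t)$ with $|c|\le\rho-2$. At an inner gate, it also contains all pairs $(c,1)$ with $\operatorname{sgn}c=p$. Put
$$\Lambda_0=\Lambda(\cdot\mid\mathcal K),\qquad\Lambda_1=\big(\Lambda-(1-\beta)\Lambda_0\big)/\beta .$$
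We have $\Lambda_0\ge\Lambda$ on $\mathcal K$. Since $\Lambda(\mathcal K)\ge1-\beta/2$, we also have $\Lambda_1\ge\Lambda/2$ everywhere. Every atom of $\Lambda$ is at least $\beta/(4(6m+3))\ge2w$.

Let $z=(v,1)$. By (5), $z\in\mathcal K$ whenever $\phi=0$. The transition into the gate draws four independent variables: a uniform row $I$, a uniform column $J$, a uniform sign $x$, and $B\sim\operatorname{Bernoulli}(\beta)$. It then draws
$$U\sim\frac{\Lambda'-w\delta_z}{1-w},\qquad\text{where }\Lambda'=\begin{cases}\Lambda_B&\text{if }\phi=0,\\ \Lambda&\text{if }\phi=1.\end{cases}$$
The bounds above show that this is a probability distribution. The cells in row $I$ or column $J$ contain $z$. All other cells contain $U$.

A fixed cell lies in row $I$ or column $J$ with probability $w$. So, conditionally on the input and on $x$, two facts hold.

- **(F1)** The pair $(I,J)$ is uniform, and independently $U\sim(\Lambda-w\delta_z)/(1-w)$. This law depends only on $(\rho,v)$.
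- **(F2)** Given $B$, the content of a fixed cell has law $\Lambda'$. Thus the joint law of $B$ and this content does not depend on $v$. At a closing gate it does not depend on $p$ either. The content alone has law $\Lambda$.

**Output of a gate.** Let $(c,t)$ be the content of the chosen cell, and let $\phi^+=\max\{\phi,B\}$.

At an inner gate, put $\sigma=\operatorname{sgn}c$ and
$$v^+=c-\sigma+i\,t\,x\,\sigma^j,\qquad p^+=i\,x\,p^j .\tag{6}$$
The next input is $(R,\phi^+,v^+,p^+)$. The last inner gate of a block is an exception. Its final move yields the reward $\Delta p^+$, called a *payment*, and the next input is $(R,\phi^+,v^+-p^+,p^+)$.

At a closing gate, $i$ and $j$ have no effect. Let $R^\circ=R+1$ if $\phi^+=1$, and $R^\circ=\max\{R-1,4\}$ otherwise. Let $\chi=2$ at the end of a phase, and $\chi=1$ otherwise. Let $v'$ be $\chi c$ clipped to $[-3m,3m]$. The next input is
$$\big(\min\{\chi R^\circ,3m\},\ 0,\ v',\ \operatorname{sgn}v'\big).$$
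The final move yields a $\pm1$ reward, called a *coin*, with mean $\theta=\Delta(c-v'/\chi)$. In the last block of the game we use $\theta=\Delta c$ instead. All other rewards are zero.

**The invariant.** If $\phi^+=0$, then every cell lies in $\mathcal K$. At an inner gate there are then two cases.

- If $t=1$ and $\sigma=p$, then $|v^+-p^+|=|c-\sigma|\le R-1$.
- Otherwise $|c|\le R-2$, so $|v^+|\le\max\{|c|,2\}\le R-2$.

For either value of the flag, $|v^+|\le R$. At a closing gate, $|c|\le R^\circ$. So $|v'|$ is at most the new range, and $|v'-\operatorname{sgn}v'|$ is at most the new range minus one. This proves (5).

**The value.** We claim that the first state of a gate has value $\Delta v$, and argue by backward induction. Payments and coins compensate exactly for the changes made to the value passed on. Moreover, $\max_i\min_j i\,t\,x\,\sigma^j=\sigma$. So choosing a cell with content $(c,t)$ is worth $\Delta c$. Row $I$ guarantees $\Delta v$ to $\mathsf{P1}$, and column $J$ holds $\mathsf{P1}$ to $\Delta v$. This proves the claim.

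In particular, entering the game is worth $\zeta/2$, and $|Q^*|\le1$.

### Step 2. The function class

A core state records its layer, the input and draws of the current gate, and the moves made in the current and previous gates. Its *type* consists of the layer and these moves. In a closing gate, the type also includes the sign $p$ that was just paid. There are $D=O(HM^4)$ types.

Define the *exit variable* of a gate at a given cell by
$$Z=(c,tx)\ \text{ for an inner gate},\qquad Z=(\phi^+,c)\ \text{ for a closing gate}.$$
Under $\Lambda$, the sign $t$ is uniform and independent of $c$. Together with (F2), this gives a third fact.

- **(F3)** Conditionally on the input and on $x$, the law of $Z$ depends only on $(R,\phi)$ and on the kind of gate.

The *source* of a type $\tau$ is the latest gate in which the row and column have both been chosen. The type identifies that cell. If there is no such gate, the source is the opening move, with $Z=\zeta$. By Step 1 and (6), the vector $Q^*(s,\cdot)$ at a state of type $\tau$ is given by one of two formulas.

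- **(a)** If $s$ lies in its source, the vector is a function of $\tau$ and $Z$.
- **(b)** Otherwise it is a function of $\tau$ and the current gate's $(v,I,J,U)$. The current $(\rho,v)$ is a function of $\tau$, $Z$ and the source's range.

A *decoy* of type $\tau$ imitates these variables with its own randomness. It carries its own pair $(R,\phi)$, initially $(2m,0)$, and proceeds as follows.

1. At the start of each gate before the source, it draws its own $B$ and updates $(R,\phi)$ by the rules of Step 1.
2. At the start of the source, it draws $Z$ from the law in (F3). If the source is the opening move, $Z$ is a uniform sign stored in the initial state.
3. In case (b), at the start of the next gate, it computes $(\rho,v)$ and draws $(I,J,U)$ as in (F1).

Its output is given by formula (a) or (b). A decoy treats $\tau$ as a constant, and never reads the actual moves or the core state.

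A full non-idle state consists of the core state, $N=2^{m+1}D$ independent decoys of each type, and a tag. The tag is drawn uniformly from $[4^m]$ at every step. The added components do not change $Q^*$.

For each type choose an index $\iota_\tau\in[N]$. The names of functions are tuples $(n_\tau)\in[N]^D$. At a state $s$ of type $\tau$, the named function equals $Q^*(s,\cdot)$ if $n_\tau=\iota_\tau$. Otherwise it equals the output of decoy number $n_\tau$ of that type. All functions vanish at idle states.

Thus $Q^*\in\mathcal F$, and $\log|\mathcal F|\le D\log N=O(H^4)$. A minimization under Property 3 separates over types. We let the module return the smallest minimizing index for each type.

To obtain a random instance, draw $\zeta$, the initial decoys, the initial tag and the indices $\iota_\tau$ independently, with $\zeta$ and the indices uniform. Label each state by its type and a number, using a uniformly random numbering within each type.

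### Step 3. Uniform play satisfies Property 1

Fix a state after the opening, and a sequence of later moves. We claim that changing the moves in gate $g$ does not change the law of the first state of gate $g+3$.

These moves do not affect the pair $(R,\phi)$ passed to gate $g+1$. This pair determines the law of the triple $(R,\phi,p)$ passed to gate $g+2$. If gate $g+1$ is inner, the reason is that $p^+$ is uniform and independent of $B$. If it is closing, the reason is (F2).

By (F2) again, this triple and the moves in gate $g+2$ determine the law of the whole input to gate $g+3$. Decoys and tags evolve independently of the core and of the moves. This proves the claim.

Consequently, the law of $s_h$ depends only on the last $L=3(2\ell+2)$ moves of a fixed sequence. For $y\in\mathcal S_h$, let $F(s)=\mathbb P^{\rm unif}(s_h=y\mid s)$. At layers before $h-L$, we have $\mathbb E[F(s')\mid s,a]=F(s)$ for every action. So $F$ is a martingale up to that layer under every policy.

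Any choice of the remaining moves has probability at least $2^{-L}$ under uniform play. Allowing another factor of two for the opening, Property 1 holds with
$$C=2^{L+1}=O(M^6)=O(H^4).$$

### Step 4. On one type, $Q^*$ is indistinguishable from a decoy

A *query tree* specifies, for each simulator call, which earlier node it starts from and which action it uses. Fix a query tree with fewer than $2^m$ edges, and generate the states on it. Let $\Pi$ be the list of payments on its edges.

**Lemma 8.** The list $\Pi$ is independent of $\zeta$. Conditionally on $\Pi$, the following hold.

1. The core variables $B$ on the tree are independent $\operatorname{Bernoulli}(\beta)$ variables.
2. For each type $\tau$, the family of vectors $Q^*(s,\cdot)$ at the nodes of type $\tau$ has the same joint law as the outputs of one decoy of that type.

*Proof.* Consider a node that starts an inner gate, with $d$ inner gates of its block left to play. Suppose that fewer than $2^d$ payments of this block lie below it. We show by induction on $d$ that their joint law does not depend on the incoming sign $p$.

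By (6), the continuations of the gate fall into two groups. One group receives $\pm x$ and the other receives $\pm xp$, with the outer signs fixed by the tree. One of the groups contains fewer than $2^{d-1}$ payments. By induction, their law does not depend on the signs that this group receives. For $d=1$ the group has no payments at all. The other group depends on a single uniform sign. Given the signs received, the continuations use independent randomness. This completes the induction.

Hence the payments of each block are independent of $\zeta$ and of all variables in earlier blocks. We may therefore generate the core variables in the following order.

1. Draw $\Pi$, and independently $\zeta$.
2. For each block in turn, draw all its signs $x$ from their conditional law given its payments and incoming signs. Then draw $(I,J,B,U)$ gate by gate, by the original rule.

In this order, each $B$ is $\operatorname{Bernoulli}(\beta)$ given everything drawn before it. This proves claim 1.

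Now fix $\tau$. At each node that starts the source gate, $(R,\phi)$ is a function of the earlier variables $B$ on its path. Consider the exit variables of these nodes at the single cell specified by $\tau$. Given everything drawn before this gate, they are independent and have the laws in (F3).

In case (b), consider also the tables at the next gate. Given everything drawn before them, they are independent and have the laws in (F1). On the branches specified by $\tau$, their parameters are the functions described in (b).

These are exactly the successive conditional laws that a decoy uses. This proves claim 2. ∎

The lemma also applies when the tree is chosen adaptively from the quantities it concerns. Fix the algorithm's random seed. A possible transcript then determines its query tree. The probability of the transcript equals the probability of those observations on that fixed tree.

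### Step 5. Reduction to a run with no information

Suppose that an algorithm makes at most $n\le2^{m-5}$ calls. Define its *null run* by three changes:

- every simulated non-idle state receives a uniformly random unused label of its type;
- all coins are fair and independent;
- every index, including $\iota_\tau$, reads its decoy.

By Lemma 8, the transcript of the null run is independent of $\zeta$. It is also independent of the indices $\iota_\tau$, and of the core variables $B$. We couple it with the real run and bound the three ways in which the runs can diverge.

**Labels.** If all tags are distinct, the random numbering produces fresh uniform labels. A repeated tag has probability at most $n^24^{-m}\le n2^{-m}$.

**Coins.** Along a fixed path, blocks end with flag $1$ independently, each with probability at most $(m+1)\beta=2^{-8}$. The probability that some phase has more than $m/2$ such blocks is at most $m2^{2m}2^{-4m}\le2^{-m}$.

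Otherwise, consider a phase that starts with $R\le2m$. Throughout it, $R^\circ\le5m/2$. At its end,
$$R^\circ\le\max\{2m-\tfrac{3m}2+\tfrac m2,\ 4+\tfrac m2\}\le m.$$
So the next phase again starts with $R\le2m$, and clipping never changes a value.

Every coin before the last block therefore has $\mathbb E|\theta|\le2^{-m}$. In the last block, $|\theta|\le2^{1-m}$ always. These bounds also hold for the paths chosen by the null run, since its transcript is independent of the variables $B$. A coin can be coupled to differ from a fair one with probability $|\theta|/2$. The total probability of a discrepancy is at most $n2^{-m}$.

**Supervised learning.** Say that a run *touches* an index of type $\tau$ if it evaluates that index or receives it from a minimization. A run touches at most $n$ indices of each type. So the null run touches $\iota_\tau$ with probability at most $n/N$.

Consider the hybrid run that differs from the null run only in that, for this one type, $\iota_\tau$ reads $Q^*$. By Lemma 8, for each value of $\iota_\tau$ its transcript has the law of the null transcript. It too touches $\iota_\tau$ with probability at most $n/N$.

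Suppose that, for every type, neither the null run nor the corresponding hybrid touches $\iota_\tau$. Inserting $Q^*$ at one type then changes none of the answers given during the null run. Since minimization separates over types, inserting it at all types changes none of them either. The exceptional probability is at most $2nD/N=n2^{-m}$.

**Conclusion.** The real and null runs agree with probability at least $1-3n2^{-m}\ge1-3/32$. The algorithm can therefore guess $\zeta$ with probability at most $1/2+3/32<2/3$.

The value of the game is $1/2$ if $\zeta=1$, and $0$ otherwise. So an estimate within $1/8$ reveals $\zeta$. The first move of a $1/8$-equilibrium also reveals it: $\mathsf{P1}$ must enter with probability at least $3/4$ if $\zeta=1$, and with probability at most $1/4$ otherwise.

Either task thus needs more than $2^{m-5}=\exp(\Omega((H/\log H)^{1/3}))$ calls. ∎
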